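# Universal Consistency in Metric Spaces with One Stored Observation

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ take values in $S\times\mathbb R$, where $S$ is an arbitrary separable metric space. Suppose that $m(x)=E\{Y|X=x\}$ is to be estimated in one pass through a random sample, using only distances between points. It is shown that one stored sample point is necessary and sufficient for universal consistency. A recursive nearest neighbor estimate that stores a single point converges to $m$ in $L_2$ with probability one whenever $E\{Y^2\}<\infty$, and the associated discrimination rule is strongly Bayes risk consistent for all distributions. A second estimate, which stores two points, converges with probability one at almost every $x$ whenever $E\{|Y|\}<\infty$. The expected number of times that it changes by more than $\varepsilon$ is at most $80E\{Y^2\}/\varepsilon^2$ in every space, and no universally consistent estimate improves on this order. Finally, it attains the optimal rate for Hölder functions up to a logarithmic factor without knowledge of the dimension.

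*Key words and phrases:* Consistency, recursive estimation, regression function, nearest neighbors, metric spaces, bounded memory.

## 1. Introduction and Summary

The appeal of a recursive estimate lies in how much of the data it can forget. Devroye and Wise (1980) cut the sample into blocks, take the response of the nearest neighbor to $x$ in each block, and average these responses. Their estimate is consistent for all distributions on $\mathbb R^d$, although it retains no sample point: a current smallest distance, its response and a few sums are enough. In a general metric space this estimate can fail, and the universally consistent rules known to us retain an unbounded number of points. In this paper we determine how many points have to be retained.

Let $(S,\rho)$ be a separable metric space with closed balls $B(x,r)$, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with common law $\nu$ on $S\times\mathbb R$. Write $\mu$ for the law of $X$. By separability, almost every $x$ lies in the support of $\mu$.

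The point $x$ is given in advance, as it is for Devroye and Wise. We say that an estimate *stores $s$ points* if it has $s$ registers, each able to hold one sample point, and sees the data only in the following way. When $(X_i,Y_i)$ arrives, it is told $Y_i$ and the distances from $X_i$ to $x$ and to the points in the registers. It may then write $X_i$ into a register; otherwise $X_i$ is lost. Randomization is allowed. Our lower bounds put no limit on numerical memory. Our estimates use only a fixed number of counters, distances, responses and sums.

We propose the following estimate. A *round* of size $l$ starts from a point $u$, uses $2l$ observations, and consists of two tests.

(a) Read $l$ observations, and call the last point $w$. The test is passed if $w$ is the nearest of them to $u$. Store $w$.

(b) Read an observation $(z,y)$, note $\rho(z,w)$, and store $z$ in place of $w$. Read $l-1$ more observations. The test is passed if $w$ is nearer to $z$ than all of them.

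Ties are broken by attaching an independent uniform mark to each measured distance. The round has *end point* $z$ and *response* $y$. It *succeeds* if both tests are passed, that is, if $w$ turns out to be a nearest neighbor of both $u$ and $z$.

The $i$th block consists of $k_i$ rounds of size $l_i$. The first starts from $x$, and each of the others starts from the preceding end point. Let $y_s$ be the response of the $s$th round, and let $\chi_s$ be the indicator that the first $s$ rounds all succeed. For positive weights $v_i$ with partial sums $V_n$, put

$$Y_i^*(x)=\sum_{s=1}^{k_i}(-1)^{s+1}\binom{k_i}{s}\chi_s y_s,\tag{1}$$

$$m_n(x)=\frac1{V_n}\sum_{i=1}^n v_iY_i^*(x).\tag{2}$$

This estimate is recursive and stores one point. The conditions on its parameters do not involve the space:

$$l_n\to\infty,\qquad k_n/l_n^2\to\infty,\tag{3}$$

$$V_n\to\infty,\qquad \sum_{n=1}^\infty 4^{k_n}(v_n/V_n)^2<\infty.\tag{4}$$

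In $\mathbb R^d$, distribution-free results for nearest neighbor estimates begin with Stone (1977). For pointwise convergence we refer to Devroye (1981), and for strong pointwise convergence under a first moment to Algoet and Györfi (1999) and Walk (2001, 2008). Beyond finite dimensions, averages over balls need not converge to the right value (Preiss, 1981), and the classical nearest neighbor rule can be inconsistent (Cérou and Guyader, 2006). Conditions under which it remains consistent are studied by Pestov (2025) and Györfi, Pestov, Walk and Weiss (2026).

The work closest to ours is that of Hanneke, Kontorovich, Sabato and Weiss (2021) and Györfi and Weiss (2021). They give rules that use only distances and are strongly consistent in every separable metric space; the second paper also treats regression in $L_p$. Both rules build Voronoi partitions on sets of sample points whose size is unbounded. Those sets serve all $x$ at once, whereas our count of stored points refers to a given $x$.

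In Section 2, (2) is shown to be strongly consistent in $L_2$ for every space and every distribution with $E\{Y^2\}<\infty$. In Section 3 we show that the stored point cannot be dispensed with, and that every universally consistent estimate must change its value often for some distribution. In Section 4, an estimate that stores two points is shown to converge with probability one (wp1) at almost every $x$, and to satisfy maximal and jump inequalities whose constants do not depend on the space. Its rate of convergence is obtained in Section 5.

## 2. Convergence in $L_2$

**THEOREM 1.** *If $E\{Y^2\}<\infty$ and (3) and (4) hold, then*

$$\int|m_n(x)-m(x)|^2\,\mu(dx)\to0$$

*wp1 and in the mean. No restriction is put on the separable metric space $S$ or on $\mu$.*

*Remarks.* (i) Conditions (3) and (4) hold for $v_n=1$, $k_n=1+\lfloor\frac14\log_2n\rfloor$ and $l_n=\lceil k_n^{1/3}\rceil$. With blocks that grow so slowly, (2) is not meant to be efficient. Efficiency is taken up in Section 5.

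(ii) The estimate uses only comparisons between distances from a common point. Its block lengths are deterministic.

(iii) The proof of Devroye and Wise rests on Stone's inequality $E|f(X^*)|\le\alpha(d)E|f(X)|$ for the nearest neighbor $X^*$ of $X$. We use no uniform bound of this kind. We need only that the *range* of the nearest neighbor operator comes close to any given function. The signs in (1) produce an approximate orthogonal projection onto that range, and its norm is at most one in every space.

The iteration behind (1) is that of Landweber (1951), familiar in statistics from $L_2$ boosting (Bühlmann and Yu, 2003). Evaluating powers of an operator by a random walk is the method of von Neumann and Ulam (see Forsythe and Leibler, 1950).

(iv) In the discrimination problem, $Y$ takes values in $\{1,\dots,M\}$. Apply (2) to the indicator of each class $c$ to obtain estimates $m_{nc}$ of $P\{Y=c|X=x\}$. All classes can share the same rounds, and hence the same register. Let $g_n(x)$ maximize $m_{nc}(x)$, let $L_n$ be its probability of error given the data and the marks, and let $L^*$ be the Bayes probability of error. Since

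$$0\le L_n-L^*\le\sum_{c=1}^M\int|m_{nc}(x)-P\{Y=c|X=x\}|\,\mu(dx),$$

Theorem 1 gives

**THEOREM 2.** *If (3) and (4) hold, the rule $g_n$, which stores one point, satisfies $L_n\to L^*$ wp1 for every distribution on every separable metric space.*

*Proof of Theorem 1.* Let $\|\cdot\|$ denote the norm of $L_2(\mu)$ and the corresponding operator norm. Consider a block with parameters $l,k$, and write $Y^*$ for (1). Let $q(u,w)$ be the probability that $w$ is nearer to $u$ than each of $l-1$ independent copies of $X$, with ties broken by the marks. Define

$$Qf(u)=\int q(u,w)f(w)\,\mu(dw),\qquad A=QQ^*,$$

where $Q^*$ is the adjoint of $Q$. Since $0\le q\le1$, we have $\|Q\|\le1$. Thus $A$ is self-adjoint, with spectrum in $[0,1]$.

**LEMMA 1.** *$E\{Y^*\}=m-(I-A)^km$ and $E\|Y^*\|^2\le4^kE\{Y^2\}$.*

*Proof of Lemma 1.* Consider a round that starts from $u$. Given $w$ and $(z,y)$, the two tests depend on disjoint sets of observations and marks. The round therefore succeeds with conditional probability $q(u,w)q(z,w)$. If $\chi$ is the indicator of success, then

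$$E\{\chi f(z)\}=\iint q(u,w)q(z,w)f(z)\,\mu(dz)\,\mu(dw)=Af(u),$$

and likewise $E\{\chi y\}=Am(u)$. A round depends on the earlier rounds only through its starting point. By induction, $E\{\chi_sy_s\}=A^sm(x)$, and the first assertion follows from the binomial theorem.

Each $y_s$ is distributed as $Y$, so the second assertion follows from (1) and Minkowski's inequality. Q.E.D.

**LEMMA 2.** *If $l\to\infty$ and $k/l^2\to\infty$, then $\|(I-A)^kf\|\to0$ for every $f\in L_2(\mu)$.*

*Proof of Lemma 2.* Let $g$ be bounded and continuous. By symmetry among $l$ observations,

$$l\,Qg(u)=E\{g(X_l^*(u))\},$$

where $X_l^*(u)$ is the nearest to $u$ of $X_1,\dots,X_l$. For $u$ in the support of $\mu$ and $\delta>0$,

$$P\{\rho(u,X_l^*(u))>\delta\}=(1-\mu(B(u,\delta)))^l\to0 .$$

Hence $\|g-lQg\|\to0$ by dominated convergence. Moreover, by the spectral theorem,

$$\|(I-A)^kQ\|^2=\|(I-A)^kA(I-A)^k\|\le\max_{0\le t\le1}t(1-t)^{2k}\le\frac1{2k}.$$

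Write $f=(f-g)+(g-lQg)+lQg$, and use $\|(I-A)^k\|\le1$ on the first two terms. This gives

$$\|(I-A)^kf\|\le\|f-g\|+\|g-lQg\|+\frac{l}{\sqrt{2k}}\,\|g\|.$$

The last two terms tend to zero. The first can be made arbitrarily small, because bounded continuous functions are dense in $L_2(\mu)$. Q.E.D.

Now put $b_i=E\{Y_i^*\}$ and $\eta_i=Y_i^*-b_i$, so that

$$m_n-m=\frac1{V_n}\sum_{i=1}^nv_i(b_i-m)+\frac1{V_n}\sum_{i=1}^nv_i\eta_i .$$

By the lemmas and (3), $\|b_i-m\|\to0$. The first term therefore tends to zero by Toeplitz's lemma.

The division into blocks is the same for all $x$. Thus the $\eta_i$ are independent zero mean random elements of the separable Hilbert space $L_2(\mu)$. By Lemma 1 and (4),

$$\sum_{i=1}^\infty(v_i/V_i)^2E\|\eta_i\|^2<\infty .$$

By Kolmogorov's convergence theorem in Hilbert space, $\sum_i(v_i/V_i)\eta_i$ converges wp1 and in mean square. Kronecker's lemma, which holds in any normed space, shows that the second term tends to zero in both senses. Q.E.D.

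## 3. Necessary Conditions for Convergence

An estimate that stores no point is a possibly randomized function of $x$ and the couples $(\rho(x,X_i),Y_i)$. The estimate of Devroye and Wise is of this kind. So are the classical nearest neighbor and kernel estimates, once numerical memory is unlimited. Their failure is a short consequence of a theorem of Davies (1971): *there is a compact metric space carrying two distinct Borel probability measures that agree on all closed balls.*

**THEOREM 3.** *There are a compact metric space and two distributions on it, both with $Y\in\{0,1\}$ and $L^*=0$, with the following property. For every discrimination rule that stores no point and every sample size, the expected probabilities of error under the two distributions add up to one.*

*Proof of Theorem 3.* Take the positive and negative parts of the difference of Davies's measures. They have the same nonzero total mass. After normalization they become mutually singular probability measures $\mu_0,\mu_1$ that agree on all closed balls.

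Let $Y$ be uniform on $\{0,1\}$. Given $Y$, let $X$ have law $\mu_Y$ under the first distribution and law $\mu_{1-Y}$ under the second. By singularity, there is a Borel function $\phi$ such that $Y=\phi(X)$ under the first and $Y=1-\phi(X)$ under the second.

The law of $X$ is the same in the two cases. For every $x$, so is the law of $(\rho(x,X_1),Y_1)$. Hence $X$ and the decision have the same joint law in the two cases. A decision is wrong in one case exactly when it is right in the other. Q.E.D.

A consistent regression estimate gives a consistent discrimination rule by thresholding at $1/2$. Thus, by Theorems 1–3, *in discrimination and in $L_2$ regression, consistency for all distributions on all separable metric spaces can be achieved with $s$ stored points if and only if $s\ge1$.*

The second condition applies to all estimates. Someone who follows a recursive estimate along one data sequence will want to know how often it must be revised. For estimates $\hat m_N$ based on $N$ observations, let $J_\varepsilon(x)$ be the supremum of the integers $J$ for which there are $s_1<t_1\le s_2<\dots\le s_J<t_J$ with

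$$|\hat m_{t_i}(x)-\hat m_{s_i}(x)|>\varepsilon,\qquad 1\le i\le J.$$

**THEOREM 4.** *Suppose that $\hat m_N(X)\to m(X)$ in probability whenever $X$ is uniform on $[0,1]$ and $|Y|=1$. Then, for $0<\varepsilon\le1/2$, the supremum of $E\{J_\varepsilon(X)\}$ over these distributions is at least $\lfloor1/(2\varepsilon)\rfloor^2$.*

*Proof of Theorem 4.* We randomize the regression function, as in Devroye (1982). Let $a=\lfloor1/(2\varepsilon)\rfloor$. Consider the symmetric random walk that starts from $0$, has steps $\pm1/a$, and is absorbed at $\pm1$. Its absorption time $\tau$ has mean $a^2$. Fix an integer $H$ and $\delta>0$.

We construct successively finer dyadic partitions $\mathcal P_1,\dots,\mathcal P_H$, sample sizes $N_0<\dots<N_H$, and random functions $f_0=0,f_1,\dots,f_H$. The function $f_j$ is obtained from $f_{j-1}$ by making one step of the walk independently on each cell of $\mathcal P_j$.

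Once $\mathcal P_1,\dots,\mathcal P_j$ are fixed, $f_j$ has finitely many possible values. Choose $N_j$ so that, whichever of them is the regression function,

$$P\{|\hat m_{N_j}(X)-m(X)|\ge\varepsilon/2\}\le\delta .$$

If $j<H$, choose $\mathcal P_{j+1}$ so fine that $X_1,\dots,X_{N_j}$ lie in distinct cells with probability at least $1-\delta$.

Now draw the data with regression function $f_H$. Fix $j<H$, and condition on $f_j$, on $X$, and on $X_1,\dots,X_{N_j}$ lying at given positions in distinct cells of $\mathcal P_{j+1}$. The values $f_H(X_i)$ are then independent with means $f_j(X_i)$. The responses therefore have the same law as if $f_j$ were the regression function. Consequently,

$$P\{|\hat m_{N_j}(X)-f_j(X)|\ge\varepsilon/2\}\le2\delta,$$

and this also holds for $j=H$.

The sequence $f_j(X)$ is distributed as the walk, whose steps have size at least $2\varepsilon$. Hence

$$E\{J_\varepsilon(X)\}\ge E\{\min(\tau,H)\}-2H(H+1)\delta .$$

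The same bound holds for some fixed value of $f_H$. Let $\delta\to0$ and then $H\to\infty$. Q.E.D.

## 4. Strong Pointwise Convergence

With a second register, an ordinary average of nearby responses can be used, and much more can be proved. Fix $0<\beta\le1$; its value matters only in Section 5. Put $h(t)=(1+\log t)^2$, and note that

$$\sum_{t=1}^\infty\frac1{t\,h(t)}\le2.\tag{5}$$

Start with the estimate $0$ and with $r_1=1$, $K_0=0$. Stage $j=1,2,\dots$ has two parts.

*Search.* Draw $R_j$ uniformly from $[r_j/2,r_j]$. Read observations until one falls in $B(x,R_j)$, and store it as $W_j$. Let $T_j$ be the number read, so that $W_j$ is the nearest neighbor to $x$ in a block of length $T_j$. Let $\Delta_j$ be the smallest value of $|\rho(x,\xi)-R_j|$ over the points $\xi$ of this block. Set

$$K_j=\max\big(2K_{j-1},\lceil r_j^{-2\beta}\rceil\big),\qquad r_{j+1}=\frac{r_j}{4j^2h(T_j)}.\tag{6}$$

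Call the stage *clear* if $2R_j<\Delta_i$ for all $i<j$. Checking this requires only a running minimum. If the stage is not clear, pass to the next stage.

*Collection.* Read an observation $(z,y)$, and reject it if $z\notin B(W_j,R_j)$. Otherwise store $z$ and read up to $T_j-1$ further observations, rejecting $(z,y)$ as soon as one falls in $B(z,R_j)$. If none does, accept $(z,y)$. Repeat this trial until $K_j$ couples have been accepted. The mean of their responses becomes the new estimate.

Let $\hat m_N(x)$ be the value of the estimate after $N$ observations, $N\ge0$. Only $W_j$ and $z$ are stored.

**THEOREM 5.** *The following hold in every separable metric space.*

(a) *If $E\{|Y|\}<\infty$, then $\hat m_N(x)\to m(x)$ wp1 for almost all $x\ (\mu)$.*

(b) *If $E\{|Y|^p\}<\infty$ with $p>1$, then*

$$E\int\sup_N|\hat m_N(x)|^p\,\mu(dx)\le c_pE\{|Y|^p\},$$

*where $c_p$ depends only on $p$. Also, $\int|\hat m_N-m|^p\,d\mu\to0$ wp1 and in the mean.*

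(c) *If $E\{Y^2\}<\infty$, then for all $\varepsilon>0$,*

$$E\int J_\varepsilon(x)\,\mu(dx)\le\frac{80\,E\{Y^2\}}{\varepsilon^2}.$$

*Remarks.* (i) There is no distribution-free rate of convergence (Devroye, 1982). Part (c) is a quantitative statement that is nevertheless free of the distribution, the dimension and the metric. By Theorem 4 it is optimal up to the constant, even among estimates that keep the whole sample. Jump inequalities for averages over balls are known under regularity conditions on the measure, with constants that depend on the space; see Zorin-Kranich (2020).

(ii) The proof shows that the successive estimates at $X$ are terms of a martingale, apart from errors whose $L_p$ norms decrease geometrically when $p>1$. Other martingale inequalities therefore carry over, such as the variational inequality of Lépingle (1976).

(iii) The searches implicitly construct nested partitions of $S$ by cutting out balls of random radius around random centers. This kind of partition is due to Calinescu, Karloff and Rabani (2005), and the harmonic sum in Lemma 3 follows their analysis and that of Fakcharoenphol, Rao and Talwar (2004). Describing a cell takes an unbounded number of centers. Our construction avoids storing them in two ways. The centers of earlier stages are irrelevant at a clear stage, and those that precede $W_j$ in the current stage are replaced by fresh observations.

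(iv) We do not know whether (a) can be achieved with one stored point.

*Proof of Theorem 5.* For fixed $x$, each observation that is read is independent of the past. The law of the procedure is therefore unchanged if every search and every collection reads from its own independent sequence. Let $\xi_{j1},\xi_{j2},\dots$ be the points offered to the $j$th search, and write $R_j=U_jr_j$, where the $U_j$ are independent and uniform on $[1/2,1]$. The searches are then defined without reference to the collections. They all terminate wp1 when $x$ is in the support of $\mu$.

**LEMMA 3.** *For $x$ in the support of $\mu$, wp1 all but finitely many stages are clear.*

*Proof of Lemma 3.* Condition on the earlier searches, so that $r_j$ is fixed. Let $D_t=\min_{i\le t}\rho(x,\xi_{ji})$ and $D_0=\infty$. Then $T_j=t$ if and only if $D_t\le R_j<D_{t-1}$, and in that case

$$\Delta_j=\min(R_j-D_t,\ D_{t-1}-R_j).$$

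Fix $s\ge0$ and the sequence $(\xi_{ji})_i$. The values of $R_j$ for which $T_j=t$ and $\Delta_j\le sr_j/h(t)$ form a set of length at most $2sr_j/h(t)$. This set is empty unless $D_t<D_{t-1}$, an event of probability at most $1/t$ by symmetry. Since $R_j$ has density $2/r_j$, (5) gives

$$P\{\Delta_j\le sr_j/h(T_j)\}\le\sum_{t=1}^\infty\frac{4s}{t\,h(t)}\le8s.$$

In particular, $P\{\Delta_j=0\}=0$ and $P\{\Delta_j\le2r_{j+1}\}\le4/j^2$.

By the Borel–Cantelli lemma, wp1 there is an $i_0$ such that $\Delta_i>2r_{i+1}\ge2R_j$ whenever $i_0\le i<j$. The finitely many remaining $\Delta_i$ are positive, and $R_j\to0$. Q.E.D.

From now on we run the procedure at $x=X$, with $(X,Y)$ independent of everything else. By Fubini's theorem, a property of the procedure that holds wp1 then holds wp1 for almost every fixed $x$.

Let $\mathcal G_j$ be generated by $U_i$, $T_i$ and the entire sequences $(\xi_{it})_t$ for $i\le j$, and let $\mathcal G_0$ be trivial. Let $\mathcal F_j$ be generated by $\mathcal G_{j-1}$, $U_j$, $T_j$ and $W_j$. Thus $\mathcal G_{j-1}\subset\mathcal F_j\subset\mathcal G_j$, and $(\mathcal F_j)$ is a filtration.

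Let $C_j$ be the set of $z$ such that, for each $i\le j$, the first index $t$ with $\xi_{it}\in B(z,R_i)$ is $T_i$. Put $C_0=S$ and $p_j(z)=\mu(B(z,R_j))$.

**LEMMA 4.** *Let $\pi_j$ be the conditional law of $(X,Y)$ given $\mathcal F_j$. Wp1, at every clear stage $B(W_j,R_j)\subset C_{j-1}$ and the collection terminates. Given $(X,Y)$ and all the searches, the accepted couples are independent with law $\pi_j$.*

*Proof of Lemma 4.* Fix the $U_i$ and the search sequences for $i<j$. By (6), each radius is then determined by the preceding waiting times. The waiting times of the first $j-1$ searches, viewed as a function of the point $x$, define a countable partition of the support of $\mu$. The cell containing $X$ is the part of $C_{j-1}$ in that support. Hence, given $\mathcal G_{j-1}$, the law of $(X,Y)$ is $\nu$ conditioned on $C_{j-1}\times\mathbb R$.

It follows that, given $\mathcal G_{j-1}$ and $U_j$, the joint law of $(X,Y,T_j,W_j)$ at $(z,y,t,w)$ is

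$$\frac{1_{C_{j-1}}(z)}{\mu(C_{j-1})}\,(1-p_j(z))^{t-1}\,1_{B(w,R_j)}(z)\ \nu(dz,dy)\,\mu(dw).\tag{7}$$

Therefore $\pi_j$ is proportional to

$$1_{C_{j-1}}(z)\,1_{B(W_j,R_j)}(z)\,(1-p_j(z))^{T_j-1}\,\nu(dz,dy),\tag{8}$$

and the total mass of (8) is positive wp1.

Suppose that stage $j$ is clear and $z\in B(W_j,R_j)$. Then $\rho(z,X)\le2R_j<\Delta_i$ for all $i<j$. By the triangle inequality, a point $\xi_{it}$ with $t\le T_i$ is within $R_i$ of $z$ if and only if it is within $R_i$ of $X$. Thus $z\in C_{j-1}$, and the first factor in (8) can be omitted.

What remains of (8) is precisely the probability that one trial of the collection accepts a couple in $(dz,dy)$. The trials are independent, and the lemma follows. Q.E.D.

At a stage that is not clear, draw $K_j$ independent couples from $\pi_j$ for the purposes of the proof. For every $j$, let $Z_j$ be the mean of the $K_j$ responses, and put

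$$M_j=E\{Y|\mathcal F_j\},\qquad e_j=Z_j-M_j .$$

The successive values of $\hat m_N(X)$ are $0$ and then the $Z_j$ for the clear stages.

Since $W_j\to X$, the variable $X$ is measurable with respect to $\mathcal F_\infty$, up to null sets. On the other hand, $\mathcal F_\infty$ is contained in the $\sigma$-field generated by $X$ and variables independent of $(X,Y)$. Hence $E\{Y|\mathcal F_\infty\}=m(X)$, and by martingale convergence,

$$M_j\to m(X)\quad\text{wp1}.\tag{9}$$

To prove (a), it remains by Lemma 3 to show that $e_j\to0$ wp1. Replace by zero the responses of stage $j$ that exceed $K_j$ in absolute value. Let $Z_j'$ be the resulting mean, and let $M_j'=E\{Y1_{\{|Y|\le K_j\}}|\mathcal F_j\}$. Since $K_j$ is $\mathcal F_j$-measurable and $K_{j+1}\ge2K_j$,

$$\sum_jP\{Z_j\ne Z_j'\}\le E\sum_jK_j1_{\{K_j<|Y|\}}\le2E\{|Y|\},$$

$$\sum_jE\{(Z_j'-M_j')^2\}\le E\sum_j\frac{Y^2}{K_j}1_{\{K_j\ge|Y|\}}\le2E\{|Y|\}.$$

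Thus $Z_j-M_j'\to0$ wp1. For each constant $c$,

$$\limsup_j|M_j-M_j'|\le E\{|Y|1_{\{|Y|>c\}}|\mathcal F_\infty\}\quad\text{wp1},$$

and the right side tends to zero wp1 as $c\to\infty$. This proves (a).

For (b), apply the Marcinkiewicz–Zygmund inequality conditionally on $\mathcal F_j$, and use $K_j\ge2^{j-1}$. With $\gamma=\min(p-1,p/2)$ and a constant $c_p'$ depending only on $p$,

$$E\{|e_j|^p\}\le c_p'\,E\{K_j^{-\gamma}|Y|^p\}\le c_p'\,2^{-(j-1)\gamma}E\{|Y|^p\}.$$

Now $\sup_N|\hat m_N(X)|\le\sup_j|M_j|+\sum_j|e_j|$, so the inequalities of Doob and Minkowski give the maximal inequality.

Both this inequality and (a) concern only the law of the procedure for each $x$. They therefore hold in the original setting, where all $x$ share one data sequence and one randomization. By Fubini's theorem, wp1 we have $\hat m_N\to m$ almost everywhere $(\mu)$ and $\sup_N|\hat m_N|\in L_p(\mu)$. Dominated convergence gives the rest of (b). This last step is the one used by Devroye and Wise for bounded $Y$.

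For (c), put $Z_0=M_0=e_0=0$. It suffices to count the jumps of $(Z_j)_{j\ge0}$. If $|Z_t-Z_s|>\varepsilon$, then either $|M_t-M_s|>\varepsilon/2$, or one of $|e_s|,|e_t|$ exceeds $\varepsilon/4$. An index is an end point of at most two jumps, and $E\{e_j^2\}\le2^{1-j}E\{Y^2\}$. The expected number of jumps of the second kind is therefore at most

$$2\sum_{j\ge1}P\{|e_j|>\varepsilon/4\}\le64E\{Y^2\}/\varepsilon^2 .$$

For the first kind we use the usual stopping argument (Lépingle, 1976). Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $j>\tau_i$ with $|M_j-M_{\tau_i}|>\varepsilon/4$, or $\infty$ if there is none. Put $M_\infty=m(X)$. Every interval $(s,t]$ with $|M_t-M_s|>\varepsilon/2$ contains some $\tau_i$. The increments $M_{\tau_i}-M_{\tau_{i-1}}$ are orthogonal, so

$$\frac{\varepsilon^2}{16}\sum_{i\ge1}P\{\tau_i<\infty\}\le\sum_{i\ge1}E\{(M_{\tau_i}-M_{\tau_{i-1}})^2\}\le E\{Y^2\}.$$

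The expected number of jumps of the first kind is thus at most $16E\{Y^2\}/\varepsilon^2$. This proves (c). Q.E.D.

## 5. Rate of Convergence

The collection rejects most of what it reads, and one might fear that it is far more expensive than the search. In fact, in every space, finding one acceptable couple takes about as many observations as finding $W_j$. This leads to the following result, in which a version of $m$ is fixed.

**THEOREM 6.** *Let $E\{Y^2\}<\infty$. For almost all $x\ (\mu)$, the following is true. If there are $d\ge0$, $c>0$ and $L<\infty$ such that*

$$\mu(B(x,r))\ge cr^d\quad\text{and}\quad|m(z)-m(x)|\le L\rho(z,x)^\beta\tag{10}$$

*for all small $r$ and all $z$ near $x$, then*

$$|\hat m_N(x)-m(x)|=O\big(N^{-\beta/(2\beta+d)}\log^8N\big)\quad\text{wp1}.$$

*Remarks.* (i) The estimate does not use $d$, $c$ or $L$, and these may vary with $x$. It does use $\beta$.

(ii) For every probability measure on $\mathbb R^d$, the first condition in (10) holds at almost every $x$ (see Devroye, 1981). In that setting the exponent $\beta/(2\beta+d)$ is the minimax one (Stone, 1980). We have not tried to reduce the power of the logarithm.

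*Proof of Theorem 6.* Let $H_j$ be the number of observations read by the $j$th collection, with $H_j=0$ if the stage is not clear.

**LEMMA 5.** *For the procedure run at $X$,*

$$E\left\{\frac{H_j}{K_jT_jh(T_j)}\right\}\le4 .$$

*Proof of Lemma 5.* Condition on $\mathcal G_{j-1}$ and $U_j$. Write $C=C_{j-1}$ and

$$a(t,w)=\int_{B(w,R_j)}(1-p_j(z))^{t-1}\mu(dz),\qquad b(w)=1+\int_{B(w,R_j)}\frac{\mu(dz)}{p_j(z)}.$$

Suppose that $T_j=t$ and $W_j=w$. A trial ends in acceptance with probability $a(t,w)$. Its expected length is at most $b(w)$, since the test of $z$ stops no later than the first observation in $B(z,R_j)$. By Wald's identity, the conditional mean of $H_j/K_j$ is at most $b(w)/a(t,w)$.

Let $C'=\{w\in C:\mu(B(w,R_j)\setminus C)=0\}$. By Lemma 4, $H_j=0$ unless $W_j\in C'$. By (7), the density of $(T_j,W_j)$ at $(t,w)$, for $w\in C'$, is $a(t,w)/\mu(C)$ with respect to counting measure times $\mu$. The factor $a(t,w)$ cancels, and the conditional expectation in question is at most

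$$\sum_{t=1}^\infty\frac1{t\,h(t)}\cdot\frac1{\mu(C)}\int_{C'}b(w)\,\mu(dw).$$

By Fubini's theorem and the symmetry of $\rho$,

$$\int_{C'}b(w)\,\mu(dw)\le\mu(C)+\int_C\frac{\mu(B(z,R_j))}{p_j(z)}\,\mu(dz)=2\mu(C).$$

Now apply (5). Q.E.D.

Given $X$ and $R_j$ and the earlier searches, $T_j$ is geometric with mean at most $1/\mu(B(X,r_j/2))$. Also, $E\{K_je_j^2\}\le E\{Y^2\}$. Markov's inequality and the Borel–Cantelli lemma show that, wp1, for all large $j$,

$$T_j\le\frac{j^2}{\mu(B(X,r_j/2))},\qquad H_j\le j^2K_jT_jh(T_j),\qquad|e_j|\le\frac j{\sqrt{K_j}}.\tag{11}$$

Fix an outcome for which (11) and the conclusions of Lemmas 3 and 4 hold, and for which $x=X$ satisfies (10). The implied constants below may depend on the outcome.

Put $\lambda_j=1+\log(1/r_j)$. Since $r_{j+1}\le r_j/4$, we have $j=O(\lambda_j)$. By (6),

$$K_j=\max_{i\le j}2^{j-i}\lceil r_i^{-2\beta}\rceil,$$

and $2^{-i}r_i^{-2\beta}$ eventually increases to infinity. Hence $K_j=O(r_j^{-2\beta})$. From (6), (10) and (11) we obtain in turn

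$$T_j=O(\lambda_j^2r_j^{-d}),\qquad h(T_j)=O(\lambda_j^2),\qquad r_j/r_{j+1}=O(\lambda_j^4),$$

$$T_j+H_j=O(\lambda_j^6r_j^{-d-2\beta}).$$

The last bound grows at least geometrically, so it also bounds the total length of the first $j$ stages.

Let $N$ be large, and let $j$ be the last stage completed within $N$ observations. This stage is clear, so $\hat m_N(x)=Z_j$ and $N\ge K_j\ge r_j^{-2\beta}$. It follows that $\lambda_j$ and $\lambda_{j+1}$ are $O(\log N)$. Since stage $j+1$ is unfinished,

$$N=O\big(r_{j+1}^{-d-2\beta}\log^6N\big),$$

and therefore

$$r_j=O\Big((\log N)^4\,\big(N^{-1}\log^6N\big)^{1/(d+2\beta)}\Big).$$

By (8), $M_j$ is an average of $m$ over a subset of $B(x,2r_j)$. Using (10) and (11) once more,

$$|\hat m_N(x)-m(x)|\le L(2r_j)^\beta+j\,r_j^\beta=O(r_j^\beta\log N).$$

The resulting power of $\log N$ is $1+4\beta+6\beta/(d+2\beta)\le8$. Q.E.D.
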